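# A FIXED VON NEUMANN TECHNOLOGY CAN IMPOSE ANY PIECEWISE LINEAR DYNAMICS ON PATIENT PLANNERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For every continuous piecewise linear map $f$ of a cube into itself we construct a finite von Neumann technology in which optimal programs reproduce the orbits of $f$ exactly, on a small scale. One technology serves for all discount factors near one and for all initial vectors outside a set of prescribed small measure. It also serves for all concave utilities which obey a prescribed curvature bound and which, at the golden rule, give marginal value to consumption alone. Linear and strictly concave quadratic utilities are among these. Such technologies are exceptional: for almost every technology, strictly concave quadratic utility and enough patience make optimal programs converge to a steady state.

## 1. INTRODUCTION

Hansen and Koopmans [6] showed how to approximate an optimal stationary program in a discounted growth model. Dantzig and Manne [4] computed one by complementary pivoting when utility is linear, and Chung and Gale [3] did so when it is concave and quadratic. The interest of such a program lies largely in the hope that other optimal programs approach it, at least when the discount factor $\delta$ is near one. Scheinkman [15] proved this for smooth strictly concave models with an interior steady state. Without smoothness, McKenzie [9] obtained convergence to a neighborhood which shrinks as $\delta\to1$.

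In the other direction, Boldrin and Montrucchio [1] showed that any smooth map is the optimal policy of some concave model if $\delta$ is small enough. Nishimura, Sorger and Yano [12], Nishimura and Yano [13], and Mitra and Sorger [10] produced chaos with $\delta$ as near one as desired. In these constructions the discount factor is named first and the model is then fitted to it. Fixed technologies in which patience does not bring convergence are known from forestry [11], [14], but the fluctuations found there are periodic.

Our principal aim is to show that, in activity analysis, any piecewise linear dynamics can occur inside McKenzie's neighborhood. The technology is named first. The discount factor, the utility function and the initial vector are chosen afterwards, within the limits stated in Theorem 1, and every optimal program then runs through an orbit of the given map. The orbit, its scale and its timing do not depend on the utility. The scale tends to zero as $\delta\to1$, as it must when utility is strictly concave.

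We also show that such a technology has to be degenerate. Theorem 2 gives a rank condition, satisfied by almost every technology, under which the steady state computed in [3] attracts all optimal programs when the quadratic utility is strictly concave and $\delta$ is near one. Its proof adapts the value loss method of Cass and Shell [2] and McKenzie [9].

Two devices in the main construction are borrowed. Making the distance to the graph of a map convex, by adding a convex function of the old state, is the idea of [1]. The persistence of sharp solutions of linear programs under small perturbations is familiar from Mangasarian and Meyer [8]. For a related embedding of piecewise linear systems in finite horizon control see Löfberg [7].

## 2. THE MODEL AND THE MAIN THEOREM

A *technology* consists of non-negative matrices $A$ and $B$ and a positive vector $b$. Rows are goods and columns are activities. We require that every activity use some good which no activity produces. A *program* is a sequence of non-negative vectors satisfying

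$$Ax_{t+1}\le Bx_t+b,\qquad t=0,1,\dots \tag{2.1}$$

It is *optimal* if it maximizes $\sum_{t\ge1}\delta^t\omega(x_t)$ among programs with the same $x_0$, where $\omega$ is the utility function.

All programs lie in one bounded set from date 1 on. Also $x=0$ satisfies strictly the productivity condition $Ax-b\le\delta Bx$. By [3] these two facts guarantee an optimal stationary program for every concave quadratic $\omega$.

One activity will be called consumption, and $e$ is its unit vector. Until Section 6, $|\cdot|$ is the sum of absolute values. Given $\bar x>0$, we call $\{0\le x\le2\bar x\}$ *the box* and write $\hat x(j)=x(j)/\bar x(j)-1$ for the relative deviation of activity $j$.

<u>Definition</u>:

A concave function $\omega$ on the box is *$\rho$-admissible* if, on the part where $|x-\bar x|\le\frac12$, it is continuously differentiable and

$$|\nabla\omega(x)-e|\le\rho\,|x-\bar x|. \tag{2.2}$$

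Elsewhere the value $-\infty$ is allowed.

Consumption at $\bar x$ will be 1. So every twice continuously differentiable concave utility of consumption alone, scaled to have slope 1 there, is admissible for some $\rho$. So is $ex-\frac12(x-\bar x)D(x-\bar x)$ for every positive semi-definite $D$.

**Theorem 1:**

*Let $f:[-1,1]^d\to[-1,1]^d$ be continuous with finitely many affine pieces, and let $\rho>0$ and $0<\eta<1$. There exist*

- *a technology, and a vector $\bar x>0$ which maximizes consumption among its stationary programs and whose box contains every program from date 1 on,*
- *an activity $j_0$, and disjoint lists $J_0,J_1,J_2$ of $d$ other activities each,*
- *a number $\delta_0<1$,*

*with the following property. For each $\delta\in(\delta_0,1)$ there are $i\in\{1,2\}$, positive integers $\tau,T$ and a number $g>0$ such that*

$$\hat x_t(J_i)=g\,f^{\lfloor (t-\tau)/T\rfloor}\big(\hat x_0(J_0)\big)\qquad\text{for all }t\ge\tau . \tag{2.3}$$

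*This holds for every $\rho$-admissible utility, every $x_0$ in the box with $|\hat x_0(j_0)|\ge\eta$, and every optimal program from $x_0$.*

The excluded initial vectors make up the fraction $\eta$ of the box. With $\varepsilon=1-\delta$, the proof gives $\tau=O(\log(1/\varepsilon))$, $T$ of order $1/\varepsilon$ and $g$ of order $\varepsilon^{22}$. If the pieces of $f$ are rational, the technology can be taken rational.

The proof has three parts. Section 3 describes a convex cost under which it is optimal to iterate $f$ slowly. Its coefficients and its starting point depend on $\delta$. Section 4 shows how a fixed technology supplies both when utility is linear. Section 5 passes to concave utility.

Throughout the proof $\varepsilon$ is sufficiently small. The positive constants $c,C$, and those in $O(\cdot)$, do not depend on $\delta$, the date or the initial vector. For a bounded sequence we write $\|a\|=\sum_{t\ge1}\delta^t|a_t|$. In a function of two consecutive states a prime marks the later one.

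## 3. A SLOW MACHINE

Extend $f$ to $R^d$ by first truncating each coordinate to $[-1,1]$. Let $V_j$ be the sum of $|\ell_1-\ell_2|$ over all pairs of affine pieces of the component $f_j$. Along a line, $f_j$ has a kink only where two of its pieces cross, and there the slope of $V_j$ rises by at least twice the size of the kink. Hence $V_j+f_j$ and $V_j-f_j$ are convex. With $V=\sum V_j$, it follows that

$$\Phi(\chi,\chi')=|\chi'-f(\chi)|+V(\chi)$$

is convex. Write it as a maximum of finitely many affine functions, zero included. Multiplying their constant terms by a variable $g$ gives a convex function $\Phi(\chi,\chi',g)\ge0$, equal to $g\Phi(\chi/g,\chi'/g)$ when $g>0$.

Let the integer $K\ge1$ be a Lipschitz constant for $f$ and $V$. Put $W=2K+1$, and choose $H\ge dW$ which bounds $\Phi(\xi,\xi)$ on the cube.

The state of the machine is $X=(g,Q,q,v,u,\chi)\in R^{5+d}$. It incurs four charges:

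$$
\begin{aligned}
R_1&=|g'-g|+|Q'-Q|,\\
R_2&=|q'-q-v|+|v'-v-u'|+(|u'|-2g')^++(|q'|-Q')^+,\\
R_3&=|u'-u|,\\
R_4&=\max\{\,W|\chi'-\chi|-HE,\ \ \Phi(\chi,\chi',g')+HE\,\},\qquad E=2(q'-Q')+g'.
\end{aligned}
$$

Each is non-negative, convex, piecewise linear and zero at the origin. The cost of a path is

$$\mathcal J(X)=\sum_{t\ge1}\delta^t\big(\varepsilon^4R_1+\varepsilon^6R_2+\varepsilon^7R_3+\varepsilon^{14}R_4\big)(X_{t-1},X_t). \tag{3.1}$$

One may think of $q,v,u$ as the position, velocity and acceleration of a vehicle between walls at $\pm Q$. Changing the acceleration is costly, so a driver who discounts brakes at the last moment. The same force then sends him toward the other wall. His oscillation is a clock, and at each visit to the wall $+Q$ the register $\chi$ is updated.

Precisely, fix $g>0$, an integer $n$ and $\xi\in[-1,1]^d$. The *reference path* $X^*$ keeps $g$ and $Q=n^2g$ constant, and has

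$$
\begin{gathered}
q^*_t=g(n^2-t^2)\ \text{ for }|t|\le n,\qquad q^*_{t+2n}=-q^*_t,\\
v^*_t=q^*_{t+1}-q^*_t,\qquad u^*_t=v^*_t-v^*_{t-1},\qquad \chi^*_t=gf^{\lfloor t/4n\rfloor}(\xi).
\end{gathered}
$$

It starts at

$$X^*_0=g\,(1,n^2,n^2,-1,-2,\xi). \tag{3.2}$$

Note that $u^*_t$ is $-2g$ for $|t|<n$, is $0$ for $t=n$, and is $2g$ for $n<t<3n$. Thus $u^*$ changes only at the dates congruent to $n$ or $n+1$ modulo $2n$. We call these the *switching dates*.

**Lemma 1:**

*Suppose $16W\le n\varepsilon\le C$. Then every bounded path with $X_0=X_0^*$ satisfies*

$$\mathcal J(X)-\mathcal J(X^*)\ge\varepsilon^{16}\|X-X^*\|.$$

■ A tilde denotes the deviation from $X^*$. In Steps 1 to 3 we suppose that $g$ and $Q$ keep their reference values.

*Step 1. Prices for the clock.* Put $\theta=\delta^{2n}$ and $\beta=(1+\theta)/(n(1-\theta))$. Since $48\le n\varepsilon\le C$,

$$c\le\theta\le\tfrac13,\qquad \tfrac1n\le\beta\le\tfrac{\varepsilon}{12},\qquad \delta^n(1+3n\varepsilon)\le\tfrac18 .$$

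Define $\lambda_t=\varepsilon\delta^n(1-\beta(t-n))$ for $0\le t\le2n$. On this range $-3\theta\lambda_n\le\lambda_t\le3\lambda_n$, and $\lambda_{2n}=-\theta\lambda_0$. Next define

$$P_t=\delta^n+\sum_{s=t}^{n-1}\lambda_s\quad(1\le t\le n),\qquad P_{t+1}=\max\{P_t-\lambda_t,\,-\theta/2\}\quad(n\le t<2n).$$

Extend both sequences by the rule that advancing the date by $2n$ multiplies them by $-\theta$. Then $P_n=\delta^n$, $P_{n+1}=\delta^{n+1}$ and $0<P_1\le\frac18$. We claim that

$$|P_t|\le(1-c\varepsilon^2)\,\delta^t\quad\text{except at switching dates.} \tag{3.3}$$

It is enough to consider $t\le2n$. For $t<n$ we have $P_t>0$ and $\delta^t-P_t=\sum_{s=t}^{n-1}(\varepsilon\delta^s-\lambda_s)$. Each term is at least $\frac{11}{12}\varepsilon\lambda_n$, because $\delta^{s-n}\ge1+\varepsilon(n-s)$.

For $1\le i\le5/\varepsilon$ we have $\delta^i\le1/(1+\varepsilon i)\le1-\varepsilon i/6$, and so

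$$\lambda_{n+i}-\varepsilon\delta^{n+i}\ge\varepsilon\lambda_n/12,\qquad\lambda_{n+i}\ge\lambda_n/2 .$$

By the first inequality, $\delta^t-P_t\ge\varepsilon\lambda_n/12$ from date $n+2$ until $P$ reaches $-\theta/2$. By the second, it reaches this value by date $n+1+5/\varepsilon<2n$. From then until $2n$ it can rise by at most $3\theta n\lambda_n\le\theta/8$. Since $P_t\ge-\theta/2\ge-\delta^t/2$ throughout, (3.3) follows. We also get $P_{2n}\le-3\theta/8$.

Now put

$$\mu_t=\lambda_{t-1}-2\lambda_t+\lambda_{t+1},\qquad\nu_t=\lambda_t-P_t+P_{t+1}.$$

Then $\mu_t=0$ unless $2n$ divides $t$, and $\mu_{2n}=(1+\theta)\beta\lambda_n\ge c\varepsilon^2$. Also $\nu_t=0$ for $t\le n$, $\nu_t\ge0$ for $n<t<2n$, and

$$\nu_{2n}=\lambda_{2n}-P_{2n}-\theta P_1\ge\theta/8 .$$

Thus $\mu_t\ne0$ only where $q_t^*=-Q\operatorname{sign}\mu_t$, and $\nu_t\neq0$ only where $u^*_t=2g\operatorname{sign}\nu_t$. The sequences $\lambda,\mu,\nu$ are $O(\delta^t)$.

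*Step 2. The cost of disturbing the clock.* Let

$$\alpha_t=q_t-q_{t-1}-v_{t-1},\qquad\gamma_t=v_t-v_{t-1}-u_t,\qquad j_t=\tilde u_t-\tilde u_{t-1}.$$

The term $\delta^tR_3$ exceeds its reference value by at least $P_tj_t+(\delta^t-|P_t|)|j_t|$. Three summations by parts, using $\tilde X_0=0$, give

$$\sum_{t\ge1}P_tj_t=\sum_{t\ge1}\big(\mu_t\tilde q_t-\nu_t\tilde u_t-(\lambda_{t-1}-\lambda_t)\alpha_t-\lambda_t\gamma_t\big).$$

If $\mu_t\tilde q_t<0$, then $(|q_t|-Q)^+=|\tilde q_t|$. If $\nu_t\tilde u_t>0$, then $(|u_t|-2g)^+=|\tilde u_t|$. So each negative term on the right is covered at least twice by the corresponding part of $\delta^tR_2/\varepsilon$. As $R_2$ vanishes on $X^*$, the sum $\sum\delta^t(R_3+R_2/\varepsilon)$ exceeds its reference value by at least

$$c\varepsilon^2\sum_{t\ge1}\delta^tZ_t . \tag{3.4}$$

Here $Z_t$ is $|\alpha_t|+|\gamma_t|$, plus $|j_t|$ if $t$ is not a switching date, plus $|\tilde q_t|+|\tilde u_t|$ if $2n$ divides $t$. We put $Z_0=0$.

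Consider the $i$-th block of dates $s\le t\le s+2n$, where $s=2n(i-1)$, and let $Z^{(i)}$ be the sum of $Z_t$ over it. Working inward from both ends gives $|\tilde u_t|\le Z^{(i)}$ for $t\ne s+n$. Summing twice,

$$\tilde q_{s+2n}-\tilde q_s=2n\,\tilde v_s+n\,\tilde u_{s+n}+O(n^2Z^{(i)}).$$

The left side is $O(Z^{(i)})$. Hence

$$\tilde u_{s+n}=-2\tilde v_s+O(nZ^{(i)}),\qquad\tilde v_{s+2n}=-\tilde v_s+O(nZ^{(i)}).$$

It follows that $(\tilde q,\tilde v,\tilde u)$ is $O(n^2)\sum_{l\le i}Z^{(l)}$ on the block. Summing over blocks with $c\le\theta\le\frac13$ gives $\|(\tilde q,\tilde v,\tilde u)\|=O(n^3)\sum\delta^tZ_t$. Therefore (3.4) is at least $c\varepsilon^5\|(\tilde q,\tilde v,\tilde u)\|$.

*Step 3. The register.* Suppose the clock also follows its reference path. Then $E=g$ if $4n$ divides $t$, and $E\le-g$ otherwise. By the choice of $H$, the maximum in $R_4$ is attained on $X^*$ by its second entry in the former case and by its first entry in the latter.

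Let $\pi_t$ have period $4n$ and rise linearly from $\pi_0=1$ to $\pi_{4n-1}=W$. The excess of $R_4$ over its reference value is at least

$$|\tilde\chi_t|-2K|\tilde\chi_{t-1}|\quad\text{if }4n\text{ divides }t,\qquad\pi_t\big(|\tilde\chi_t|-|\tilde\chi_{t-1}|\big)\quad\text{otherwise.}$$

In the discounted sum the coefficient of $\delta^t|\tilde\chi_t|$ is either $W-2\delta K\ge1$ or

$$\pi_t-\delta\pi_{t+1}\ge\varepsilon-\frac{W-1}{4n-1}\ge\frac\varepsilon2 .$$

So the total excess is at least $\frac\varepsilon2\|\tilde\chi\|$.

*Step 4. An arbitrary path.* First restore $g$ and $Q$ to their reference values. Since $\sum\delta^tR_1\ge\varepsilon\|(\tilde g,\tilde Q)\|$, this lowers (3.1) by at least $(\varepsilon^5-C\varepsilon^6)\|(\tilde g,\tilde Q)\|$. Restoring the clock next lowers it by at least $(c\varepsilon^{12}-C\varepsilon^{14})\|(\tilde q,\tilde v,\tilde u)\|$, by Step 2. Restoring the register lowers it by at least $\frac12\varepsilon^{15}\|\tilde\chi\|$, by Step 3. ■

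## 4. THE CASE OF LINEAR UTILITY

In this section and the next we move all dates back by one. The given vector belongs to date $-1$, and the first choice is made at date 0. Put

$$\Lambda=256^2,\qquad p_t=\Lambda^{1-t},\qquad r_t=\Lambda^{-20t}+\varepsilon^{20}.$$

We shall build a convex piecewise linear *loss* $L(k,k')$, independent of $\delta$, and study the problem

$$\text{minimize }\ \sum_{t\ge0}\delta^t\big(w_tL(k_{t-1},k_t)+\varphi_tk_t\big),\qquad k_t\in[-1,1]^N . \tag{4.1}$$

The numbers $w_t$ and vectors $\varphi_t$ allow for small changes in marginal utility. They are arbitrary subject to

$$|w_t-1|+|\varphi_t|\le\kappa r_t , \tag{4.2}$$

where the small constant $\kappa>0$ is chosen after $L$. In particular $\frac12\le w_t\le2$. All estimates are uniform in $w$ and $\varphi$. Minimizers exist by compactness.

The first task is to make a fixed loss produce the coefficients in (3.1). A deposit returned after one period costs $1-\delta$, and repeating the device gives $\varepsilon^m$. A good which multiplies by $\Lambda^l$ each period, and is bought at date 1, has a price of about $p_t^l$. We use both.

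<u>Definition</u>:

Let $1\le m,l\le19$ and $G=\Lambda^l$. An *account of type $(m,l)$* for a charge $R_t\in[0,1]$ has coordinates $a^0,\dots,a^m,\psi$. At date $t$ it contributes the loss

$$M\Big[(R_t-a^0_t)^++\sum_{j=1}^m|a^j_t-a^{j-1}_{t-1}|\Big]+\sum_{j=0}^m(-1)^j\binom mj a^j_t+|\psi_t-G\psi_{t-1}+a_t^0| , \tag{4.3}$$

where $M$ is a large absolute constant.

**Lemma 2:**

*Let the account be zero at date 0. The minimum of its share of (4.1) over the dates $t\ge1$ is $\sum_{t\ge1}\delta^tU_tR_t$, where $U_t$ does not depend on the charges and*

$$\varepsilon^m+\tfrac12p_t^l-C\varepsilon^{20}\le U_t\le\varepsilon^m+3p_t^l+C\varepsilon^{20}. \tag{4.4}$$

*The minimizer is unique. It is $O(r_t)$ if $R_t=O(r_t)$.*

■ Replace $a^0_t$ by $a_t=\max(a_t^0,R_t)$ and $a^j_t$ by $a_{t-j}$, where $a_t=0$ for $t\le0$. The norm of this change is at most $m+1$ times the discounted sum of the bracket in (4.3). The other terms are Lipschitz in these coordinates with an absolute constant. So for large $M$ the bracket vanishes at a minimizer.

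Put $y_t=\psi_t-G\psi_{t-1}+a_t$. Since $\psi$ is bounded and $\psi_0=0$,

$$\psi_t=\sum_{s>t}G^{t-s}(a_s-y_s),\qquad y_1=\sum_{s\ge1}G^{1-s}a_s-\sum_{s\ge2}G^{1-s}y_s .$$

Setting $y_s=0$ for all $s\ge2$ keeps $\psi$ in $[0,1]$. Per unit of $\delta^s|y_s|$ this saves $w_s\ge\frac12$, and it costs at most

$$w_1(\delta G)^{1-s}+\sum_{1\le t<s}|\varphi_t|(\delta G)^{t-s}<\tfrac12 .$$

So $y_s=0$ for $s\ge2$ at a minimizer. The cost is now $\sum\delta^tU_ta_t$, where

$$U_t=\sum_{j=0}^m\delta^j\Big((-1)^j\binom mjw_{t+j}+\varphi_{t+j}(a^j)\Big)+w_1(\delta G)^{1-t}+\sum_{s=1}^{t-1}\varphi_s(\psi)(\delta G)^{s-t}.$$

The first sum is $\varepsilon^m+O(\kappa r_t)$. Since $l\le19$, the last is at most $\kappa(2(\delta G)^{1-t}+\varepsilon^{20})$ in absolute value. Finally,

$$p_t^l\le(\delta G)^{1-t}\le2p_t^l+\varepsilon^{20},$$

because $\delta^{1-t}\le2$ for $t\le1/(2\varepsilon)$, while $(\delta G)^{1-t}\le2^{1-t}\le\varepsilon^{20}$ afterwards. For small $\kappa$ this gives (4.4).

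Thus $U_t>0$, and the minimizer has $a_t=R_t$. The last assertion follows because $r_t$ decreases and $r_{t-1}\le\Lambda^{20}r_t$. ■

The second task is to start the machine at a point (3.2) with $n$ of order $1/\varepsilon$. We offer the planner a sequence of such points, in which $n$ grows geometrically, and let the interest rate decide when he accepts.

A *sector* has coordinates $z,Y,s,X$ and seven accounts. Here $z,s$ are scalars and $X,Y\in R^{5+d}$. For $\xi$ in the cube, its *starting state* is

$$z_0=1,\qquad X_0=Y_0=g_0(1,W^2,W^2,-1,-2,\xi),$$

with all other coordinates zero. The constant $g_0>0$ is small. Let $\Gamma$ be the diagonal matrix which multiplies $z$ and the second and third coordinates of $Y$ by $\Lambda^{-20}$, and the other coordinates of $Y$ by $\Lambda^{-22}$. Iterating $\Gamma$ gives

$$z_t=\Lambda^{-20t},\qquad Y_t=g_0\Lambda^{-22t}(1,n_t^2,n_t^2,-1,-2,\xi),\qquad n_t=W\Lambda^t . \tag{4.5}$$

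Write $\Delta_t=s_t-s_{t-1}$. The accounts are kept for the following charges.

| Charge | Type |
|---|---|
| $\lvert\Delta_t-z_t\rvert$ | $(1,19)$ |
| $\beta\lvert\Delta_t\rvert$ | $(19,1)$ |
| $(\lvert X_t-Y_t\rvert-s_t)^+$ | $(3,3)$ |
| $\sigma_1R_1,\ \sigma_1R_2,\ \sigma_1R_3,\ \sigma_1R_4$ | $(4,19),\ (6,19),\ (7,19),\ (14,19)$ |

The constant $\sigma_1>0$ gives each of the last four a Lipschitz constant at most $1/100$. Before entering the accounts, all seven are multiplied by a common constant $\sigma>0$ which puts their values in $[0,1]$.

The loss of the sector is the sum of the seven expressions (4.3) and of $M'|(z',Y')-\Gamma(z,Y)|$, with $M'$ large. It is convex, piecewise linear and zero at the origin.

We take two sectors, one with $\beta=256$ and one with $\beta=256^2$. Call a sector *regular* at $\delta$ if none of the numbers $\beta p_t$ lies in the open interval $(\varepsilon/16,16\varepsilon)$. These numbers are odd powers of 256 in one sector and even powers in the other. Hence at least one sector is regular.

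In either sector let $\tau$ be the last date with $\beta p_\tau\ge16\varepsilon$. Then $\Lambda^{-\tau}$ is of order $\varepsilon$, and $16W\le n_\tau\varepsilon\le C$.

**Lemma 3:**

*Let a sector be in its starting state at date 0, and let it minimize its share of (4.1) thereafter. Then all its coordinates are $O(r_t)$. If it is regular, then from date $\tau$ on $X$ is the reference path starting at $Y_\tau$.*

■ Restoring $(z,Y)$ to (4.5) saves at least $M'/4$ times the norm of the deviation. The other terms are Lipschitz in $(z,Y)$ with a constant independent of $M'$. So (4.5) holds for large $M'$.

Eliminate the accounts by Lemma 2 and divide by $\sigma$. A charge of type $(m,l)$ now has a price between $\frac12(\varepsilon^m+p_t^l)$ and $3(\varepsilon^m+p_t^l)$. If $\kappa\le\sigma/100$, the remaining linear term in $(s_t,X_t)$ has size at most $r_t/100$.

*The choice of $s$.* Changing $\Delta_t$ by one unit shifts $s$ at all dates from $t$ on. Valued at date $t$, the effect on the third charge and on the linear term is at most

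$$4\varepsilon^2+8p_t^3 . \tag{4.6}$$

The first two charges cost $U_t^1|\Delta_t-z_t|+\beta U_t^2|\Delta_t|$. We compare the slope of this function with (4.6).

- Outside $[0,z_t]$ it rises away from that interval at a rate at least $(\varepsilon+\beta p_t)/2$.
- If $\beta p_t\ge16\varepsilon$, it increases on $[0,z_t]$ at a rate at least $\beta p_t/2-3\varepsilon-3p_t$.
- If $\beta p_t\le\varepsilon/16$, it decreases on $[0,z_t]$ at a rate at least $\varepsilon/4$.

Each of these rates exceeds (4.6). Move every $\Delta_t$ to $0$ if $\beta p_t\ge16\varepsilon$, to $z_t$ if $\beta p_t\le\varepsilon/16$, and to the nearest point of $[0,z_t]$ otherwise. The new $s$ lies in $[0,1]$, and the cost falls unless nothing has moved. Hence

$$s_t=0\quad(t\le\tau),\qquad0\le s_t\le2z_{\tau+1}=O(\varepsilon^{20})\quad(t>\tau).$$

In a regular sector we also have $s_t\ge z_{\tau+1}$ for $t>\tau$.

*The choice of $X$.* Suppose $|X_t-Y_t|>s_t$ at some date, and move $X_t$ a little toward $Y_t$. Per unit this saves at least $\frac12(\varepsilon^3+p_t^3)$. The four machine charges at two dates, together with the linear term, add at most $\frac14(\varepsilon^3+p_t^3)$. This is impossible at a minimum, so $|X_t-Y_t|\le s_t$ for all $t$.

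In particular $X_\tau=Y_\tau$. Moreover $z,Y,s,X$ and all seven charges are $O(r_t)$, and by Lemma 2 so are the accounts.

Now let the sector be regular, and let $X^*$ be the reference path starting at $Y_\tau$ at date $\tau$. For $t>\tau$,

$$|X^*_t|+|Y_t|\le Cg_0\Lambda^{-20\tau}\le z_{\tau+1}\le s_t ,$$

where $C$ depends only on $f$, and $g_0$ is chosen to give the middle inequality. So $X^*$ is feasible, and the third charge vanishes on both $X$ and $X^*$.

After date $\tau$ we have $p_t=O(\varepsilon)$. By (4.4) the prices of the machine charges then differ from the coefficients in (3.1) by $O(\varepsilon^{19})$, and the linear term is $O(\varepsilon^{20})$. By Lemma 1, replacing $X$ with $X^*$ after $\tau$ saves at least

$$(\sigma_1\varepsilon^{16}-C\varepsilon^{19})\sum_{t>\tau}\delta^t|X_t-X_t^*| .$$

Hence $X=X^*$. ■

We now assemble the loss. The vector $k$ consists of $d+1$ *input* coordinates $(\xi,\zeta)$ and of the coordinates $k^\circ$ of the two sectors. Let $F(\xi)$ be the starting state of both sectors, an affine function of $\xi$. Let $L_1,L_2$ be their losses, and put

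$$L(k,k')=M_0|(\xi',\zeta')|+M_1\Big(|k^{\circ\prime}-F(\xi)|+2N\big(|\zeta|/\eta-1\big)\Big)^++L_1+L_2 . \tag{4.7}$$

Choose $M_1$ large compared with 1 and with the Lipschitz constant of $L_1+L_2$. Then choose $M_0$ large compared with the Lipschitz constant of all the other terms.

A minimizer of (4.1) has $(\xi_t,\zeta_t)=0$ for $t\ge0$, since otherwise setting them to zero at that one date lowers the cost. The second term of (4.7) therefore vanishes identically for $t\ge1$.

If $|\zeta_{-1}|\ge\eta$, that term at $t=0$ is $M_1|k_0^\circ-F(\xi_{-1})|$ plus a constant. The same argument then gives $k^\circ_0=F(\xi_{-1})$. After date 0 the problem separates into the two sectors, and Lemma 3 applies to each.

It remains to write down the technology. Fix a small $h>0$. For each coordinate $j$ of $k$ take two activities, with levels $x(j)$ and $x(N+j)$. Add a consumption activity with level $y$. Put

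$$k(j)=\frac{x(j)}h-1,\qquad S=\sum_{j=1}^{2N}x(j)-2hN,\qquad\bar x=(h,\dots,h,1).$$

The constraints are

$$x_t(j)+x_t(N+j)\le2h,\qquad y_t\le2, \tag{4.8}$$

and, for each affine piece $\ell$ of $L$,

$$y_t+h\,\ell(k_{t-1},k_t)+\gamma S_t-8\gamma S_{t-1}\le1 . \tag{4.9}$$

Here $\gamma\ge1$ bounds the absolute values of the coefficients of all the pieces.

These constraints have the form (2.1) with $A,B\ge0$. The constant term in (4.9) is $1+O(h)$, so $b>0$. By (4.8) every activity uses an unproduced good, and programs stay in the box.

Since $L(0,0)=0$, the vector $\bar x$ is stationary. Also $L(k,k)\ge0$, because the binomial coefficients in (4.3), with their signs, sum to zero and $M\ge2^m$. With $S\le0$, (4.9) then shows that no stationary program consumes more than 1.

Let $J_0$ and $j_0$ be the activities $j\le N$ belonging to $\xi$ and $\zeta$. Let $J_1,J_2$ be those belonging to the registers $\chi$ of the two sectors.

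**Lemma 4:**

*Let the initial vector be as in Theorem 1, and let the vectors $m_t$ satisfy $|m_t-e|\le\kappa r_t$. Every program which maximizes $\sum_{t\ge0}\delta^tm_tx_t$ satisfies*

$$|x_t-\bar x|\le C_0hr_t\qquad(t\ge0), \tag{4.10}$$

*with $C_0$ independent of $h$. In the original dating it satisfies (2.3), with $i,\tau,T,g$ depending only on $\delta$.*

■ Consumption has positive marginal utility, so $y_t$ is as large as (4.9) allows. That bound is $1+O(h)$, and lies in $[\frac12,\frac32]$ for small $h$.

Suppose $x_t(j)+x_t(N+j)<2h$. Raise $x_t(N+j)$ by a small amount $\alpha$, lower $y_t$ by $\gamma\alpha$, and raise $y_{t+1}$ by $8\gamma\alpha$. This is feasible, and it increases the objective when $\delta\ge\frac12$ and $\kappa$ is small. Hence $S_t=0$ for $t\ge0$, and

$$x_t(j)=h(1+k_t(j)),\qquad x_t(N+j)=h(1-k_t(j)),\qquad y_t=1-hL(k_{t-1},k_t),$$

except that $y_0$ contains the additional constant $8\gamma S_{-1}=O(h)$.

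Conversely, every path $k$ in the cube gives a program by these formulas. The objective is a constant minus $h$ times an expression (4.1) satisfying (4.2). So $k$ is a minimizer of (4.1).

By Lemma 3, $k_t=O(r_t)$. Since $L$ is Lipschitz and vanishes at the origin, $L(k_{t-1},k_t)=O(r_t)$ as well. This gives (4.10). In a regular sector the register follows the reference path. This gives (2.3) with $T=4W\Lambda^\tau$ and $g=g_0\Lambda^{-22\tau}$, the starting date being $\tau+1$ in the original dating. ■

## 5. THE CASE OF CONCAVE UTILITY

We use the following fixed point theorem [5]. A correspondence from a non-empty compact convex subset of a locally convex Hausdorff space into itself has a fixed point if its graph is closed and its values are non-empty and convex.

**Proof of Theorem 1:**

■ Choose $h$ so small that $\rho C_0h\le\kappa$ and $C_0h\le\frac14$. Fix $\delta$ near one, an admissible $\omega$, and an initial vector as in the theorem.

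Let $\mathcal P$ be the set of programs from that vector which satisfy (4.10). It is convex, and it is compact in the product topology. By Lemma 4 with $m_t=e$ it is not empty.

For $x\in\mathcal P$, condition (2.2) gives $|\nabla\omega(x_t)-e|\le\kappa r_t$. Associate with $x$ the set of maximizers of

$$\sum_{t\ge0}\delta^t\,\nabla\omega(x_t)\,x'_t$$

over *all* programs $x'$ from the initial vector. This set is non-empty and convex, and by Lemma 4 it lies in $\mathcal P$. The sum is jointly continuous in $(x,x')$, so the correspondence has a closed graph. Let $x^*$ be a fixed point.

For any program $x$ from the initial vector, concavity gives

$$\sum_{t\ge0}\delta^t\big(\omega(x_t)-\omega(x^*_t)\big)\le\sum_{t\ge0}\delta^t\,\nabla\omega(x_t^*)(x_t-x_t^*)\le0 .$$

So $x^*$ is optimal. If $x$ is any optimal program, both inequalities are equalities. Then $x$ maximizes the linear objective with $m_t=\nabla\omega(x_t^*)$, and Lemma 4 gives (2.3). ■

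## 6. THE GENERIC CASE

We return to an arbitrary technology and to the original dating. Norms are now Euclidean.

**Theorem 2:**

*Let $\omega$ be quadratic and strictly concave, and let $\bar x$ maximize $\omega$ subject to $(A-B)x\le b$, $x\ge0$. Let $I$ be the set of rows which are tight at $\bar x$, and let $J$ be the support of $\bar x$. Suppose that*

$$\text{the rows of }(A-zB)_{IJ}\text{ are independent for every complex }z\text{ with }|z|=1. \tag{6.1}$$

*Then for all $\delta$ near one exactly one stationary program is optimal, and every optimal program converges to it.*

*For each $B\ge0$ with a zero row, almost every positive pair $(A,b)$ satisfies (6.1) for all such $\omega$.*

■ Let $-D$ be the Hessian of $\omega$. After dropping one date we may suppose that $x_0$ lies in a fixed bounded set.

*Prices.* The problem with horizon $T$ has prices $p_t\ge0$, with $p_{T+1}=0$, such that

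$$p_t(Bx_{t-1}+b-Ax_t)=0,\qquad\nabla\omega(x_t)\le p_tA-\delta p_{t+1}B, \tag{6.2}$$

with equality on the support of $x_t$. Put $a_t=p_tBx_{t-1}$. Then

$$p_tb+a_t=x_t\nabla\omega(x_t)+\delta a_{t+1}.$$

Since $b>0$ we have $0\le a_t\le Cp_tb$, so $(1+1/C)a_t\le C+a_{t+1}$. This bounds $a_t$, and hence $p_t$, independently of $t$, $T$ and $\delta$.

Let $T\to\infty$ along a subsequence. We obtain a program satisfying (6.2) with bounded prices. By concavity and telescoping it is optimal, and by strict concavity it is the only optimal program from $x_0$.

*A neighborhood of $\bar x$.* Let $\bar p$ be a multiplier for $\bar x$. Put $y_t=x_t-\bar x$, $\pi_t=p_t-\bar p$ and $H_t=\pi_{t+1}By_t$. Complementary slackness gives $\pi_t(Ay_t-By_{t-1})\ge0$. Subtracting the two sets of first order conditions and multiplying by $y_t$ therefore gives

$$y_tDy_t\le H_t-H_{t-1}+C\varepsilon|y_t|,\qquad\text{whence}\qquad c|y_t|^2\le H_t-H_{t-1}+C\varepsilon^2 .$$

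As $H$ is bounded, every stretch of $\lceil1/\varepsilon\rceil$ dates contains one with $|y_t|^2\le C\varepsilon$. At such a date $|H_t|\le C\sqrt\varepsilon$. Summing between consecutive dates of this kind shows that $|y_t|\le C\varepsilon^{1/4}$ for all large $t$.

*Convergence.* Now let $y_t$ and $\pi_t$ be the differences between two optimal programs and between their prices, and define $H_t$ as before. The same subtraction gives $y_tDy_t\le\delta H_t-H_{t-1}$. So on any interval of dates

$$\sum|y_t|^2\le C+C\varepsilon\sum|\pi_{t+1}|\,|y_t| . \tag{6.3}$$

For small $\varepsilon$ and large $t$ both programs are near $\bar x$. Then $\pi_t$ vanishes off $I$, and

$$(\pi_tA-\delta\pi_{t+1}B)_J=-(Dy_t)_J .$$

By (6.1) and compactness, $|\pi(A-\delta zB)_{IJ}|\ge c|\pi|$ for $|z|=1$ and $\delta$ near one. Apply Parseval's identity to the sequence $\pi_t$, cut off outside an interval of large dates. The end terms are bounded, so $\sum|\pi_t|^2\le C+C\sum|y_t|^2$.

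With (6.3) and small $\varepsilon$, this bounds $\sum|y_t|^2$ independently of the interval. Hence $y_t\to0$. Taking for one of the two programs an optimal stationary program, which exists by [3], proves the first assertion.

*Genericity.* Consider each pair of index sets $(I,J)$ with $I$ non-empty. If $|I|>|J|$, tightness puts $b_I$ in the range of $(A-B)_{IJ}$, a proper subspace. This happens only on a null set.

If $|I|\le|J|$, take a square submatrix with rows $I$ and columns in $J$. For almost every $A$ its determinant is a polynomial in $z$ which does not vanish at 0. Replacing $A$ by $sA$ multiplies the roots by $s$, so only finitely many $s>0$ put a root on the unit circle. By Fubini's theorem these matrices also form a null set. Neither null set depends on $\omega$. ■

## 7. AN EXAMPLE

Take $d=1$, $\eta=1/100$, any $\rho$, and the tent map

$$f(\xi)=1-2|\xi| .$$

This map preserves Lebesgue measure on $[-1,1]$ and is ergodic, so almost every orbit is uniformly distributed. Form the rational technology of Theorem 1 and draw $x_0$ uniformly from its box.

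With probability at least $99/100$ the following holds, simultaneously for all $\delta\in(\delta_0,1)$ and all $\rho$-admissible utilities. Along every optimal program from $x_0$, the level of one activity is asymptotically uniformly distributed over the interval $[h(1-g),h(1+g)]$. The program therefore approaches neither a steady state nor a cycle.

This applies to the linear utility $ex$, the case of [4]. It applies equally to the strictly concave utility $ex-\frac\rho2\sum_j(x(j)-\bar x(j))^2$, the case of [3]. In both cases the complementary pivot algorithm finds an optimal stationary program, and optimal programs from $x_0$ do not converge to it.

**Conclusion:**

With strictly concave quadratic utility and almost any technology, the optimal stationary program describes the long run of a sufficiently patient economy. Among the remaining technologies are some which impose a prescribed piecewise linear motion, on a small scale, however patient the planner may be.
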